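# Logarithmic gaps for the Multiple Spanning Tree Protocol on rings and series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Multiple Spanning Tree Protocol, each virtual local area network (VLAN) routes its traffic on one spanning tree. Fortz, Gouveia and Joyce-Moniz proved that minimizing the largest link utilization is $\mathcal{NP}$-hard, and gave three mixed-integer formulations. We determine, up to a constant factor, the best additive accuracy attainable on rings. Let $n$ be the number of nodes and $D$ the largest load that one VLAN can put on a link. For some constant $c>0$, it is $\mathcal{NP}$-hard to approximate the optimal load within an additive error below $cD\log n$, even with equal capacities and at most four active nodes per VLAN. Three active nodes per VLAN already give all three formulations an additive gap of $\Omega(D\log n)$. Both bounds are tight: on every ring, the strongest linear relaxation can be rounded while adding $O(D\log n)$ to each load. With at most two demands per VLAN, $O(D)$ suffices. We also show that this relaxation attains the bound of the convex hull of all spanning tree designs on rings, but can miss it by a factor $\Omega(\log n)$ on series-parallel networks, for any number of VLANs.

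*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Ring Loading, Integrality Gap, Hardness of Approximation

## 1. Introduction

Traffic engineering seeks to configure a network so that no link is used much more heavily than necessary. In a switched Ethernet network, the available configurations are restricted by the need to avoid forwarding loops. The Multiple Spanning Tree Protocol (MSTP) meets this need by giving each virtual local area network (VLAN) its own spanning tree.

Choosing these trees so as to minimize the largest link utilization is the problem that Fortz, Gouveia and Joyce-Moniz [1] call the TE-MSTPP. They prove it $\mathcal{NP}$-hard and compare three mixed-integer formulations. In their experiments the linear programming (LP) bounds are often weak, although the relative gap tends to shrink as VLANs are added. This raises the question of how accurate an efficiently computable bound can be.

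We study this question mainly on the ring, the simplest topology with a redundant link. A spanning tree of a ring is obtained by blocking one link, so a single VLAN is trivial to optimize. If every VLAN has a single demand, we obtain the classical ring loading problem. There, the optimal load exceeds the LP bound by at most a constant times the largest demand, whatever the size of the ring [2]. One might expect the same to hold for VLANs, with the largest demand replaced by the largest load $D$ of one VLAN.

It does not. For rings with $n$ nodes and equal capacities, we obtain the following worst-case additive errors in the load. The hardness entries assume $\mathcal P\ne\mathcal{NP}$.

| Demands per VLAN | Gap of the strongest relaxation in [1] | Best error in polynomial time |
|---|---|---|
| at most two | $O(D)$ | $O(D)$ |
| at most three | $\Theta(D\log n)$ | $O(D\log n)$, but not $O(D)$ |
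| at most four, or unrestricted | $\Theta(D\log n)$ | $\Theta(D\log n)$ |

Hence no polynomially solvable formulation improves on the worst-case additive accuracy of [1] on rings by more than a constant factor. These statements concern additive error only, and do not imply hardness within a multiplicative constant.

On rings, the strongest relaxation gives the same bound as the convex hull of all designs. We show that on series-parallel networks it can lose a multiplicative factor $\Omega(\log n)$ against that hull, however many VLANs there are.

Sections 2 and 3 fix the notation and define the problem. Section 4 reviews earlier work. Section 5 proves the hardness results. Section 6 recalls the strongest formulation, and Section 7 analyses its LP relaxation. Section 8 concludes.

## 2. Notation and definitions

A network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Each link $\{i,j\}$ gives two arcs, $(i,j)$ and $(j,i)$, and $\delta^-(j)$ is the set of arcs entering $j$.

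A *ring* has nodes $0,\dots,n-1$. Its links are numbered in the same way, with link $p$ joining nodes $p$ and $p+1$ modulo $n$. A set $X$ of at least two nodes divides the ring into $|X|$ paths between cyclically consecutive members. We call these paths the *segments* of $X$.

For integers $a\le b$ we write $[a,b)=\{a,\dots,b-1\}$. The indicator function of a set $I$ is $\mathbf 1_I$. Logarithms are in base 2.

## 3. Problem definition

An instance of the TE-MSTPP consists of a network, capacities $C_e>0$, a set $S$ of VLANs, and demands $d_s(u,v)\ge0$ for $s\in S$ and $u<v$. A node is *active* in a VLAN if it is an end of one of its positive demands.

A *design* assigns a spanning tree to each VLAN, and each demand follows its path in that tree. The *load* of a link is the total traffic on it, and its *utilization* is its load divided by $C_e$. The objective is to minimize the largest utilization. When all capacities equal $C$, this amounts to minimizing the largest load, whose optimal value we denote by $L^*$.

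In [1], utilizations are also required to be at most 1. We omit this requirement. It is inactive in all our lower bounds once the common capacity is chosen large enough.

A *fractional design* assigns to each VLAN a probability distribution over spanning trees, and its loads are the expected loads. The *hull bound* $B_H$ is the smallest value of the largest utilization over all fractional designs.

On a ring, let $\ell_s(e,j)$ be the load that VLAN $s$ puts on link $e$ when it blocks link $j$. We set
$$D=\max_{s,e,j}\ \ell_s(e,j).$$
This number lies between the largest single demand, $d_{\max}$, and the largest total demand of a VLAN.

Our ring constructions use one kind of VLAN. The *group* on a node set $X$ has a demand of $1/2$ between the two ends of each segment of $X$. If $|X|=2$, these add up to a single demand of 1. When a link is blocked, the demand of its segment goes around the ring, and every other demand uses its own segment. Thus **a group puts load 0 on the segment containing the blocked link, and load 1 on all other links.** An instance made of groups has $D=1$.

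## 4. State of the art

The TE-MSTPP originates with Ho *et al.* [3], who solved it by local search. Santos *et al.* [4] applied Dantzig–Wolfe decomposition to a related problem. Fortz *et al.* [1] ordered the LP bounds of their formulations RDF, MFF+ and RDMFF+, but did not bound their gaps. For spanning tree congestion, where one tree is sought and the demands are the links themselves, hardness of approximation was recently obtained in [5, 6]. Such single-tree problems are trivial on rings.

The closest earlier work concerns ring loading, which is weakly $\mathcal{NP}$-hard [7]. Schrijver, Seymour and Winkler [2] showed that a split routing can be made unsplittable while adding at most $\frac32d_{\max}$ to each load. Skutella [8] lowered the constant to $19/14$, and Däubel [9] to $13/10$. Alemán-Espinosa and Kumar [10] extended the $O(d_{\max})$ guarantee to outerplanar graphs. The best lower bound for ring loading that we know of is $\frac{11}{10}d_{\max}$ [8].

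A ring instance made of groups, with equal capacities, is an instance of *minimum-congestion hypergraph embedding in a cycle*. That problem is $\mathcal{NP}$-hard [11], is polynomially solvable for groups of two nodes [12], and has a polynomial-time approximation scheme [13]. We know of no earlier additive gap or additive hardness bound growing with $n$, for that problem or for the TE-MSTPP on rings.

Several of our ingredients have precedents. The binary tree of Lemma 2 is a form of Hoffman's example from discrepancy theory (see [14]). Chuzhoy and Naor [15] used nested interval choices to prove multiplicative hardness for machine minimization. Levelling loads with single-link demands appears in [8]. Our rounding adapts the halving argument of Bohus [16] for the discrepancy of permutations, whose logarithmic loss was shown necessary by Newman, Neiman and Nikolov [17]. Finally, the networks and the counting argument of Theorem 6 are variants of those of Gupta *et al.* [18]. The new part of that theorem is the LP solution.

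## 5. Problem complexity

We first show that rings can simulate a problem about intervals. We then prove that this problem is hard.

### 5.1. From intervals to rings

An *interval instance* has positions $0,\dots,M-1$, with $M\ge2$, an integer *background* $\beta(p)$ at each position, and a set of *jobs*. A job is a pair of intervals $[a,a')$ and $[b,b')$ with
$$1\le a<a'\le b<b'\le M.$$
It is *adjacent* if $a'=b$. We require $\beta(0)=0$.

A *selection* chooses one interval of each job. The *height* of $p$ is $\beta(p)$ plus the number of chosen intervals containing $p$. Let $H^*$ be the minimum, over all selections, of the largest height. Position 0 always has height 0, so $H^*\ge0$.

**Lemma 1.** *From an interval instance one can construct an integer $L_0$ and a ring with $2M$ nodes, equal capacities and groups of at most four nodes, such that*
$$L_0+H^*/4\ \le\ L^*\ \le\ L_0+H^*/2+1 .$$
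*The construction takes time polynomial in $M$, $\max_p|\beta(p)|$ and the number of jobs. Moreover:*

*(i) if all jobs are adjacent, every group has at most three nodes;*

*(ii) if a uniformly random selection has expected height at most 0 at every position, some fractional design has all loads at most $L_0$.*

*Proof.* The *folded load* at position $p$ is the sum of the loads of the opposite links $p$ and $M+p$. We use three kinds of groups.

*Job groups.* Each job gives the group $\{a,\ b',\ M+a',\ M+b\}$, which has three nodes if the job is adjacent. Blocking the segment from $M+b$ to $a$, or the segment from $b'$ to $M+a'$, gives respectively the folded loads
$$1+\mathbf 1_{[a',b)}+\mathbf 1_{[a,a')}\qquad\text{and}\qquad 1+\mathbf 1_{[a',b)}+\mathbf 1_{[b,b')}. \tag{1}$$
We call these two choices *regular*, and identify them with the two intervals of the job. A regular choice has folded load 1 at position 0, and at most 2 elsewhere.

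Any other segment lies within one half of the ring and contains neither link 0 nor link $M$. An irregular choice therefore has folded load 2 at position 0, and at least 1 elsewhere.

*Padding groups.* Let $g$ be the sum of $1+\mathbf 1_{[a',b)}$ over all jobs. Let $Q$ be the least integer with $2Q\ge g(p)-\beta(p)$ for all $p$. For each $p$, add $2Q+\beta(p)-g(p)$ copies of the group $\{p,p+1\}$. Routed directly, such a group has folded load $\mathbf 1_{\{p\}}$. Its other route has at least this folded load at every position.

*Balancing groups.* Let $K$ be one more than the number of groups created so far. For each $p$, add $2K$ copies of the group $\{p,M+p\}$. Either route of such a group has folded load 1 everywhere.

Set $L_0=Q+KM$. If all job groups are regular and all padding groups are routed directly, (1) gives
$$\text{folded load at }p\ =\ 2L_0+\text{height of }p. \tag{2}$$

For the lower bound, consider a design with largest load $L_0+\varepsilon$ in which $r$ job groups are irregular. The folded load at position 0 is at least $2L_0+r$, so $r\le2\varepsilon$. Make these $r$ groups regular, and route all padding groups directly. This raises each folded load by at most $r$. By (2), we obtain a selection whose heights are at most $2\varepsilon+r\le4\varepsilon$. Hence $\varepsilon\ge H^*/4$.

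For the upper bound, route the job groups according to an optimal selection, and the padding groups directly. Let $y(e)\in[0,K-1]$ be the resulting load of link $e$. Choose an even integer $\varphi(p)$ within distance 1 of $\frac12\big(y(M+p)-y(p)\big)$, and define
$$k_0=\frac{\varphi(0)+\varphi(M-1)}2,\qquad k_p=\frac{\varphi(p)-\varphi(p-1)}2\quad(1\le p<M).$$
These are integers of absolute value at most $K$. Route $K+k_p$ of the groups $\{p,M+p\}$ over links $p,\dots,M+p-1$, and the rest over the other links. The balancing groups then put on link $p<M$ the load
$$KM+\sum_{i\le p}k_i-\sum_{i>p}k_i=KM+\varphi(p),$$
and on link $M+p$ the load $KM-\varphi(p)$. In total, each of the two links carries at most half the folded load plus 1. Equation (2) gives the upper bound.

For (ii), let $y$ be the expected load under the random selection, and take $\varphi(p)=\frac12\big(y(M+p)-y(p)\big)$ exactly. Let each group $\{p,M+p\}$ use its first route with probability $(K+k_p)/(2K)$. Opposite links then have equal expected loads, which are at most $L_0$ by (2). □

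### 5.2. Logarithmic hardness

A single job changes a height by only 1. To obtain a larger gap, we make many jobs act as one binary decision.

For $h\ge1$, a *tree row* consists of $4^h$ consecutive positions, labelled in lexicographic order by the binary strings of length $2h$. For each string $\omega$ of length less than $2h$, it has one adjacent job. The two intervals of this job consist of the positions whose labels begin with $\omega0$ and with $\omega1$.

A position has *type 0* if its label has more than $h$ zeros, and *type 1* otherwise.

**Lemma 2.** *Consider the jobs of a tree row.*

*(i) Every selection covers each position at most $2h$ times, and some position exactly $2h$ times.*

*(ii) For either type, some selection covers all positions of that type at most $h$ times.*

*Proof.* A position can be covered only by the jobs of its $2h$ proper prefixes. Starting from the empty string, repeatedly append the digit chosen by the job of the current string. This reaches a position covered $2h$ times, which proves (i).

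If all jobs choose digit 0, each position is covered once for every zero in its label. This is at most $h$ times for type 1. If all jobs choose digit 1, positions of type 0 are covered fewer than $h$ times. □

We call a position covered $2h$ times a *peak*. A peak is unavoidable, but either type of position can be kept at least $h$ below it.

**Theorem 1.** *There is a constant $c>0$ such that it is $\mathcal{NP}$-hard to distinguish $L^*\le L$ from $L^*\ge L+c\log n$. Here the input is an integer $L$ and a ring with $n$ nodes, equal capacities and groups of at most four nodes.*

*Proof.* We reduce from 3-SAT. Consider a formula with $\mu\ge2$ clauses, each with three literal occurrences, and let $h=\lceil\log\mu\rceil$. A *conflict* is a pair $\{o_0,o_1\}$ of occurrences of complementary literals.

After position 0 we place the following disjoint rows of consecutive positions:

- For each conflict $\{o_0,o_1\}$, a tree row with background $-2h$. Its positions of type $i$ are *owned* by $o_i$.
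- For each occurrence $o$, a row $R_o$ with background $-h$. It contains a copy $p'$ of every position $p$ owned by $o$, and one spare position.
- For each clause, one position with background $-2h$.

Besides the jobs of the tree rows, we add:

- for each position $p$ of a tree row, $h$ *transfer jobs* with intervals $\{p\}$ and $\{p'\}$;
- for each occurrence $o$, $h$ *cover jobs*, whose intervals are the whole row $R_o$ and the position of the clause of $o$.

Suppose first that the formula is satisfiable. Fix a satisfying assignment, and pick one true occurrence in each clause. The cover jobs of a picked occurrence choose its row. All other cover jobs choose their clause, so each clause position has height 0.

Each conflict contains an occurrence $o$ that was not picked. Let $\bar o$ be the other one. By Lemma 2(ii), we can select the jobs of this tree row so that the positions owned by $\bar o$ are covered at most $h$ times. The transfer jobs of these positions stay in the tree row. Those of the positions owned by $o$ choose the copies in $R_o$. All heights in the tree row are then at most 0.

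The row of a picked occurrence receives only cover jobs, and the row of any other occurrence receives only transfer jobs. Either way, each of its positions is covered at most $h$ times. Hence $H^*=0$.

Conversely, consider a selection with largest height $H<h/7$. In each tree row take a peak $p$, and *mark* its owner $o$. At most $H$ transfer jobs choose $p$, so at least $h-H$ choose $p'$. As $p'$ has background $-h$ and height at most $H$, at most $2H$ cover jobs choose $R_o$. Thus each marked occurrence sends at least $h-2H$ cover jobs to its clause.

A clause with three marked occurrences would have height at least
$$3(h-2H)-2h=h-6H>H.$$
So every clause has an unmarked occurrence. Every conflict has a marked one, so all unmarked occurrences can be made true at once, and the formula is satisfiable.

We have shown that $H^*=0$ for satisfiable formulas and $H^*\ge h/7$ for unsatisfiable ones. The number of positions is
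$$M\le1+4\mu+2\cdot4^h\binom{3\mu}{2}\le14\mu^24^h=O(\mu^4).$$
Apply Lemma 1 and set $L=L_0+1$. The two cases become $L^*\le L$ and $L^*\ge L+h/28-1$. Since $\log n\le4h+5$, the constant $c=1/120$ works for all sufficiently large $\mu$. □

**Corollary 1.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm returns, on every ring with equal capacities, a design with largest load below $L^*+cD\log n$. Nor does one always return a lower bound on $L^*$ that exceeds $L^*-cD\log n$. The same holds, with $D=1$, for hypergraph embedding in a cycle with hyperedges of size at most four.*

*Proof.* Either output distinguishes the two cases of Theorem 1, in which $D=1$. □

### 5.3. Three active nodes

Transfer jobs and cover jobs are not adjacent in general. With adjacent jobs only, we prove a weaker statement.

**Theorem 2.** *For every fixed integer $\kappa\ge1$, it is $\mathcal{NP}$-hard to distinguish $L^*\le L$ from $L^*\ge L+\kappa$ on rings with equal capacities and groups of at most three nodes.*

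*Proof.* In Numerical 3-Dimensional Matching, we are given integers $0<a_i,b_i,c_i<B$ for $i=1,\dots,q$, with total $qB$. The question is whether they can be partitioned into triples $(a_i,b_j,c_k)$ of sum $B$. This problem is $\mathcal{NP}$-complete even when $B$ is polynomial in $q$ [19].

We work on the positions $[0,6B)$, and let $\theta_x=\mathbf 1_{[x,6B)}$. For each $(i,j,k)$ with $a_i+b_j+c_k=B$, create a job with intervals $[x,z)$ and $[z,y)$, where
$$x=2a_i,\qquad z=3B-c_k,\qquad y=4B+2b_j.$$
Changing its choice from the right interval to the left one adds $\theta_x-2\theta_z+\theta_y$ to the heights. We can therefore fix the background so that, when $J$ is the set of jobs choosing their left interval, the height function is
$$\sum_{(x,z,y)\in J}(\theta_x-2\theta_z+\theta_y)-\sum_{i=1}^q\big(\theta_{2a_i}-2\theta_{3B-c_i}+\theta_{4B+2b_i}\big).$$

The heights always sum to zero, because $x+y=2z$ for each job and the input numbers total $qB$. The three kinds of steps lie in the disjoint ranges $(0,2B)$, $(2B,3B)$ and $(4B,6B)$. So all heights vanish exactly when $J$ uses each value of each list with its given multiplicity. Such a $J$ exists if and only if the answer is yes. If the answer is no, every selection has a position of height at least 1.

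Let $R=4\kappa+4$. Take as new positions the strings of length $R$ over $[0,6B)$, in lexicographic order, preceded by an empty position 0. For each string $\omega$ of length less than $R$, add a copy of the instance above in which position $p$ is stretched over all strings beginning with $\omega p$. The backgrounds of the copies are added. All jobs remain adjacent, and the size is polynomial for fixed $\kappa$.

If the answer is yes, then $H^*=0$. Otherwise, given any selection, start from the empty string and repeatedly append a position of positive height in the current copy. This shows $H^*\ge R$. Lemma 1, with $L=L_0+1$, completes the proof. □

## 6. Problem formulation

We recall the LP relaxation of the RDMFF+ of [1]. For VLAN $s$, the variables $w^s$ describe its tree, $z^{us}$ the orientation of that tree away from $u$, and $x^{uvs}$ the path from $u$ to $v$. All variables are nonnegative, and $z^{us}$ vanishes on $\delta^-(u)$. For every $u<v$ and $s\in S$, the vector $x^{uvs}$ is a unit flow from $u$ to $v$ that neither enters $u$ nor leaves $v$. The relaxation minimizes $U^{max}$ subject to

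$$\sum_{a\in\delta^-(j)}z^{us}_a=1,\qquad u,j\in V,\ j\ne u,\ s\in S, \tag{3a}$$

$$z^{us}_{ij}+z^{us}_{ji}=w^s_e,\qquad u\in V,\ e=\{i,j\}\in E,\ s\in S, \tag{3b}$$

$$x^{uvs}_{ij}\le z^{us}_{ij},\quad x^{uvs}_{ij}\le z^{vs}_{ji},\qquad u<v,\ (i,j)\text{ an arc},\ s\in S, \tag{3c}$$

$$\sum_{s\in S}\sum_{u<v}d_s(u,v)\big(x^{uvs}_{ij}+x^{uvs}_{ji}\big)\le C_e\,U^{max},\qquad e=\{i,j\}\in E. \tag{3d}$$

For $i=u$, the first inequality of (3c) is not listed in [1], but it follows from the second and (3b).

Let $B_{LP}$ be the optimal value. It is shown in [1] that the LP bounds of the RDF and the MFF+ are at most $B_{LP}$. Also $B_{LP}\le B_H$, since taking expectations turns a fractional design into a feasible solution. For the same reason, the bound stays at most $B_H$ after adding any linear inequalities in $w,z,x$ that hold for all choices of spanning trees.

## 7. Comparing the LP relaxation with the optimum

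### 7.1. The gap on rings

**Lemma 3.** *On a ring, every feasible solution of the relaxation yields a fractional design with no larger loads, in which VLAN $s$ blocks link $j$ with probability $1-w^s_j$. In particular, $B_{LP}=B_H$.*

*Proof.* Fix a VLAN, omit its index, and let $\lambda_j=1-w_j$. For a link $\{u,v\}$, constraints (3a–3b) give $w_{\{u,v\}}=z^u_{uv}\le1$. Summing these constraints gives $\sum_jw_j=n-1$. Thus $\lambda$ is a probability distribution.

Let $P=(v_0,\dots,v_k)$ and $P'$ be the two paths from $u$ to $v$. We have $z^u_{v_0v_1}=1-\lambda_{\{v_0,v_1\}}$. For $0<i<k$, constraints (3a–3b) give
$$z^u_{v_iv_{i+1}}=w_{\{v_i,v_{i+1}\}}-\big(1-z^u_{v_{i-1}v_i}\big)=z^u_{v_{i-1}v_i}-\lambda_{\{v_i,v_{i+1}\}}.$$
So $z^u$ equals $1-\lambda(P)=\lambda(P')$ on the last arc of $P$.

The net flow of $x^{uv}$ is constant along $P$, and by (3c) it is at most $\lambda(P')$. Likewise, the net flow along $P'$ is at most $\lambda(P)$. The two net flows sum to 1, so both bounds are attained. Each link of $P$ therefore carries flow at least $\lambda(P')$, which is the probability that the random tree routes the demand on $P$. □

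Although the relaxation attains the hull bound, its additive gap is unbounded.

**Theorem 3.** *For every $h\ge1$ there is a ring with $n=2\cdot4^h+2$ nodes, a common capacity $C$ and groups of at most three nodes, such that*
$$L^*\ \ge\ C\,B_H+\tfrac18\log(n/2-1).$$

*Proof.* Take position 0 and one tree row with background $-h$. By Lemma 2(i), $H^*=h$. A uniformly random selection covers each position of the row $h$ times in expectation. Lemma 1 now gives $C\,B_H\le L_0$ and $L^*\ge L_0+h/4$. □

### 7.2. Rounding

The next theorem shows that Theorems 1 and 3 have the right order of magnitude.

**Theorem 4.** *On a ring with arbitrary capacities and demands, one can find in polynomial time a design in which each link $e$ has load at most*
$$C_e\,B_{LP}+\big(8\lceil\log n\rceil+1\big)D.$$

*Proof.* Start from the fractional design $\lambda=(\lambda_{sj})$ that Lemma 3 obtains from an optimal LP solution. Define the *excess* $\pi$ of a fractional design as its number of positive entries minus $|S|$.

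For a set $Y$ of links, consider the polytope of fractional designs that are supported within the support of $\lambda$ and have the same loads as $\lambda$ on $Y$. It is defined by nonnegativity and $|S|+|Y|$ equations, so its vertices have excess at most $|Y|$. To *reduce along $Y$* is to replace $\lambda$ by such a vertex.

First reduce along $E$. This changes no load and gives $\pi\le n$.

Now suppose $\pi\ge2$. For each $s$, fix a link $j_s$ with $\lambda_{sj_s}>0$. For each of the $\pi$ other pairs $(s,j)$ in the support, let
$$g_{sj}(e)=\ell_s(e,j)-\ell_s(e,j_s).$$
When the blocked link moves from $j_s$ to $j$, the demands that change route are those that used link $j$. Their total is $\ell_s(j,j_s)\le D$. A demand of size $d$ that changes route contributes to $g_{sj}$ two jumps of size $2d$. Hence the nondecreasing function
$$N(e)=\sum_{f=1}^{e}\ \sum_{(s,j)}\big|g_{sj}(f)-g_{sj}(f-1)\big|,\qquad 0\le e<n,$$
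takes its values in $[0,4D\pi]$.

Cover this range by $\lceil\pi/2\rceil$ intervals of length $8D$. For each interval that contains a value $N(e)$, put one such link $e$ in $Y$. Reduce along $Y$, and call the result $\lambda'$. The loads change by
$$\Delta=\sum_{(s,j)}(\lambda'_{sj}-\lambda_{sj})\,g_{sj}.$$
The coefficients lie in $[-1,1]$, and $\Delta$ vanishes on $Y$. For any link $e$, take $f\in Y$ from the same interval. Then
$$|\Delta(e)|=|\Delta(e)-\Delta(f)|\le|N(e)-N(f)|\le8D.$$

The new excess is at most $\lceil\pi/2\rceil$. After at most $\lceil\log n\rceil$ such steps, at most one VLAN is still fractional. Fixing its tree adds at most $D$ to each load.

Once the demands are scaled to integers, each reduction multiplies the common denominator of $\lambda$ by a subdeterminant of a fixed integer matrix. All numbers therefore keep polynomial size. □

The VLANs of Theorems 2 and 3 have at most three demands. This number cannot be lowered. We use Däubel's theorem [9]: any split routing on a ring can be made unsplittable in polynomial time, while adding at most $\frac{13}{10}d_{\max}$ to each load.

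**Theorem 5.** *If every VLAN on a ring has at most two positive demands, one can find in polynomial time a design in which each link $e$ has load at most $C_e\,B_{LP}+\frac{13}{10}d_{\max}$.*

*Proof.* Lemma 3 gives a split routing with loads at most $C_eB_{LP}$. Two routes lie in a common spanning tree unless they cover the ring, that is, unless their complements are link-disjoint.

Suppose the two demands of a VLAN have link-disjoint routes $P_1$ and $P_2$. Since the demands join different pairs of nodes, there is only one such pair of routes. The only forbidden combination is then the pair of their complements.

We apply the uncrossing step of [2, 8]. Move equal amounts of the two demands from the complements onto $P_1$ and $P_2$, until one demand lies entirely on its $P_i$. No load increases. Fix the route of that demand.

After doing this for every such VLAN, apply Däubel's theorem to the demands not yet fixed. No forbidden combination can arise, so the routes of each VLAN extend to a spanning tree. □

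### 7.3. Series-parallel networks

Constraints (3a–3b) make the roots agree on the probability of each link, but not on a joint distribution. On a ring, the former determine the latter. On series-parallel networks they do not, and we exploit this freedom.

**Theorem 6.** *For all integers $k,\sigma\ge1$ there is an instance on a series-parallel network with at most $6^k$ nodes, a common capacity $C$ and $\sigma$ identical VLANs with unit demands, such that*
$$C\,B_{LP}\le\tfrac95\,\sigma\qquad\text{and}\qquad C\,B_H\ge\tfrac59\,k\sigma.$$

*Proof.* Let $G_0$ be a single link. Obtain $G_{i+1}$ from $G_i$ by replacing every link with a hexagon, formed by two parallel paths of three links, called its *sides*. The network is $G_k$, which has $6^k$ links and at most $6^k$ nodes. Every VLAN has a unit demand between the ends of each link.

A *block of level $i$* is the copy of $G_i$ that replaces a link of $G_{k-i}$. It meets the rest of the network only in its two terminals. For $i\ge1$, it consists of six blocks of level $i-1$, its *children*, three on each side. A spanning tree restricts on a block either to a spanning tree, or to a forest with two components separating the terminals. We call the block *whole* or *broken* accordingly.

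*The hull bound.* Fix a spanning tree. Every block of positive level has a broken child, since otherwise the tree would contain a cycle. So for $0\le i<k$, at least $6^{k-i-1}$ blocks of level $i$ are broken.

Such a block has $2^i$ link-disjoint paths between its terminals, so at least $2^i$ of its links join its two components. The tree path between the ends of such a link connects the two terminals outside the block. As $G_{k-i}$ has girth 6, this path crosses at least five other blocks of level $i$. Its length is thus at least $5\cdot3^i$.

Any length $t$ is at least $\frac23$ of the sum of the numbers $5\cdot3^i$ that do not exceed $t$. The total load of one VLAN is therefore at least
$$\frac23\sum_{i=0}^{k-1}6^{k-i-1}\,2^i\cdot5\cdot3^i=\frac59\,k\,6^k .$$
Averaging over the $6^k$ links and summing over the VLANs gives the bound on $B_H$.

*The LP solution.* We describe one VLAN, and use the same solution for all. For each node $u$ we construct a random spanning tree $T^u$.

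Declare $G_k$ whole, and work down to the hexagons as follows. A whole block breaks one uniformly random child. A broken block breaks one uniformly random child on each side. All other children are whole. If a block is broken with probability $q$, each child is broken with probability $(1+q)/6$. By induction, all hexagons are broken with the same probability $q\le1/5$. Put $r=(1+q)/6$, so that $q\le r\le1/5$.

Only the last step depends on $u$. In each hexagon, fix links $f_1$ and $f_2$, one on each side, that are not incident to $u$. This is possible because each side has three links.

- If the hexagon is broken, delete $f_1$ and $f_2$.
- If it is whole, delete one link. Choose each of $f_1,f_2$ with probability $(r-q)/(1-q)$, and each of the other four with probability $r/(1-q)$.

The probabilities in the second case sum to $(6r-2q)/(1-q)=1$. The result $T^u$ is a spanning tree, and every link is absent from it with probability $r$, whatever $u$ is. Set $w_e=1-r$, and let $z^u$ be the expected incidence vector of $T^u$ oriented away from $u$. Then (3a–3b) hold.

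Let $\{u,v\}$ be a link. It is absent from $T^u$ only when the other five links of its hexagon are present, and the same holds for $T^v$. In both trees, the path from $u$ to $v$ is thus the link itself with probability $1-r$, and the rest of the hexagon with probability $r$. Let $x^{uv}$ be the expected incidence vector of this path. It satisfies both inequalities of (3c).

For nonadjacent $u<v$, which have no demand, set
$$x^{uv}_{ij}=\max\{0,\ z^u_{ij}-z^v_{ij}\}.$$
By (3b), $z^u_{ij}-z^v_{ij}=z^v_{ji}-z^u_{ji}$. This gives (3c), and hence no flow enters $u$ or leaves $v$. It also shows that the net inflow at $j$ is $\sum_{a\in\delta^-(j)}(z^u_a-z^v_a)$. By (3a), this is $-1$ at $u$, $1$ at $v$, and 0 elsewhere.

Each link carries $1-r$ of its own demand, and $r$ of each of the five other demands in its hexagon. Its load is $1+4r\le9/5$. □

The ratio in Theorem 6 is nearly the largest possible on any network. By [20, 21, 22], every capacitated network has a random spanning tree with the following property. For each link, the expected capacity of its fundamental cut, counted as zero when the link is not in the tree, is $O(\log n\log\log n)$ times the capacity of the link. Taking the LP loads of each VLAN as capacities gives $B_H=O(\log n\log\log n)\,B_{LP}$. A recent preprint [23] announces the removal of the factor $\log\log n$.

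## 8. Summary and conclusions

We showed that the constant additive guarantee of ring loading extends to VLANs with two demands, and fails for VLANs with three. On rings with equal capacities, the worst-case additive gap of the RDMFF+ is $\Theta(D\log n)$. No valid inequalities describing the trees and their paths can reduce it. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time method can reduce its order of magnitude once VLANs may have four active nodes.

On series-parallel networks, the RDMFF+ can lose a logarithmic factor against the hull bound, for any number of VLANs. A better description of the routings of a single VLAN could therefore help there.

Two questions remain. Is an additive error of order $D\log n$ also $\mathcal{NP}$-hard to avoid with three active nodes per VLAN? And is there a compact formulation within a constant factor of the hull bound on series-parallel networks?
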